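# A short proof of the Elimination theorem for the problem of optimal stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonin's Elimination theorem removes from a countable Markov chain a set of states that the chain leaves almost surely and on which one more step is better than stopping. It asserts that the optimal stopping set and the remaining values do not change. We prove it by restricting one excessive function and extending another. For bounded rewards the proof is self-contained and assumes nothing about optimal stopping times. For unbounded rewards the same proof works under the standing assumptions of Sonin's paper. An example shows that some assumption is needed in that case.

**Key words:** Markov chain, optimal stopping, state elimination, least excessive majorant

## 1 Introduction

Since the work of Snell (1952) and Dynkin (1963), the solution of the optimal stopping problem (OSP) has had two classical descriptions, each valid under suitable conditions (see Shiryayev (1978)). The value is the least excessive majorant of the reward. It is also the expected reward at the first visit to the set where value and reward coincide.

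Sonin (1999a) proposed to solve the OSP for a Markov chain by repeatedly deleting states at which one should continue. The method is developed further in Sonin (1999b) and Presman and Sonin (2010). It rests on the Elimination theorem, Theorem 1 of Sonin (1999a), which is proved there from the second description. The chain watched outside the deleted set is again Markov. Its law is identified through a map between trajectory spaces, functionals are transferred along this map, and the hitting distributions of the two chains are found to agree. Finally, the existence and optimality of a first-visit rule are invoked in both problems.

Our goal is a proof that needs none of these steps on trajectory spaces. We use the first description. Let $v_1$ and $v_2$ be the values before and after elimination, and let $H$ average a function over the point of exit from the deleted set. The proof amounts to the inequalities

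$$v_1\le Hv_2\le Hv_1\le v_1 .$$

They follow from a one-step identity and one application of Fatou's lemma. That the stopping set is still reached almost surely is the same result for an indicator reward. For bounded rewards, the theorem on the optimality of the first-visit rule is never used.

The separate ingredients are not new. The restriction of a nonnegative excessive function is known to be excessive for the watched chain (see Kemeny, Snell and Knapp (1976)). The inequality $g\le Hg$ for the reward $g$ is the improvement step in the forward algorithm of Irle (2006) and in the payoff modification of Presman (2011). Versions of it are Proposition 3.1 of Christensen, Irle and Lemburg (2022) and Lemma 2 of Miclo and Villeneuve (2021), who also identify the value as an excessive majorant. These last two arguments stay with the original chain, so a proof of the Elimination theorem based on them would still have to pass to the reduced chain. Our contribution is to combine the ingredients so that this passage takes one line. We have compared our proof directly with these two papers and with Sonin (1999a). The other works are credited from summaries or from memory.

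Section 2 introduces $H$ and states Lemma 1. Section 3 fixes the assumptions. Section 4 proves the theorem and gives the example. Section 5 proves Lemma 1 and, for completeness, the classical Proposition 1.

## 2 State reduction and the exit operator

Let $(Z_n)_{n\ge0}$ be a Markov chain on a countable set $X_1$ with transition matrix $P_1=\{p_1(x,y)\}$. For a set $G$ of states put $\tau_G=\min\{n\ge0: Z_n\in G\}$. Fix $D\subset X_1$, write $X_2=X_1\setminus D$ and $\sigma=\tau_{X_2}$, and assume throughout that

$$P_x(\sigma<\infty)=1\quad\text{for all }x\in D .$$

The *reduced model* has state space $X_2$ and transition matrix $P_2$ given by

$$p_2(x,y)=p_1(x,y)+\sum_{z\in D}p_1(x,z)\,P_z(Z_\sigma=y). \tag{1}$$

Let $T_if(x)=\sum_y p_i(x,y)f(y)$ for $i=1,2$, and define the *exit operator* by

$$Hf(x)=E_xf(Z_\sigma),\qquad x\in X_1 .$$

It is monotone, $H1=1$, and $Hf$ depends only on the values of $f$ on $X_2$. Moreover,

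$$Hf=f\ \text{ and }\ T_1Hf=T_2f\ \text{ on }X_2,\qquad T_1Hf=Hf\ \text{ on }D. \tag{2}$$

The first equality holds because $\sigma=0$ when $Z_0\in X_2$. The second is formula (1), and the third comes from conditioning on the first step. They hold for $f\ge0$, and hence for any $f$ whose negative part $f^-$ has $Hf^-$ and $T_2f^-$ finite.

Call a real function $h$ on $X_1$ *regular* if

$$E_xh(Z_{n\wedge\sigma})\to Hh(x)\quad\text{for every }x,$$

all these expectations being finite. By dominated convergence, every bounded function is regular, as is every $h$ with $E_x\sup_n|h(Z_{n\wedge\sigma})|<\infty$ for all $x$. We need the following form of the optional stopping inequality.

**Lemma 1.** *Let $f:X_1\to(-\infty,\infty]$ satisfy $f\ge h$ for some regular $h$, and let $T_1f\le f$ on $D$. Then $Hf\le f$.*

Its proof is in Section 5.

## 3 The optimal stopping problem

An OSP is a triple $M=(X,P,g)$ consisting of a countable state space, a transition matrix with averaging operator $T$, and a real reward function. Its *value* is $v(x)=\sup_\tau E_xg(Z_\tau)$, where $\tau$ runs over the almost surely finite stopping times for which the expectation is defined. A function $f:X\to(-\infty,\infty]$ is an *excessive majorant* of $g$ if $f\ge g$ and $f\ge Tf$.

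As in Sonin (1999a), the set $S=\{v=g\}$ is called the *optimal stopping set* if $P_x(\tau_S<\infty)=1$ for all $x$. Counting visits from time 1, as is done there, gives the same notion, by conditioning on the first step.

Section 3 of that paper takes the following two properties as given for all the problems it considers. We make the convergence of the sums explicit.

**(A)** $Tg^-$ is finite, and $v$ is the least excessive majorant of $g$.

**(B)** The optimal stopping set $S$ exists, and $v(x)=E_xg(Z_{\tau_S})$ for all $x$, this expectation being finite.

The first property is automatic for a wide class of rewards.

**Proposition 1.** *If $g$ is bounded below, then* (A) *holds.*

We use (B) only in Corollary 1, which treats unbounded rewards, and only for the original problem.

## 4 The Elimination theorem

The idea is that an excessive majorant can be carried from either model to the other. In one direction we restrict it to $X_2$, and in the other we extend it by $H$. Write $v_i$ for the value of $M_i$ and $S_i=\{x\in X_i: v_i(x)=g(x)\}$.

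**Theorem 1 (Elimination theorem).** *Let $M_1=(X_1,P_1,g)$ be an OSP, let $T_1g\ge g$ on $D$, and let $P_x(\sigma<\infty)=1$ on $D$. Let $M_2=(X_2,P_2,g)$ be defined by* (1). *Suppose that $g$ is bounded or, more generally, that both problems satisfy* (A) *and one of $g$, $v_1$ is regular. Then:*

*(i) $v_1=Hv_2$. In particular, $v_1=v_2$ on $X_2$.*

*(ii) If $T_1g>g$ on $D$, then $S_1=S_2$, and this set is the optimal stopping set in $M_1$ if and only if it is the optimal stopping set in $M_2$.*

*Proof:* (i) Let $h$ be whichever of $g$, $v_1$ is regular, so that $g\le h\le v_1$. Lemma 1, applied to $-g\ge-h$ and to $v_1\ge h$, gives

$$g\le Hg,\qquad Hv_1\le v_1. \tag{3}$$

In particular $Hg^-$ is finite, so (2) applies to every $f\ge g$.

*Restriction.* On $X_2$ we have $T_2v_1=T_1Hv_1\le T_1v_1\le v_1$. So the restriction of $v_1$ is an excessive majorant of $g$ in $M_2$, and $v_2\le v_1$ on $X_2$.

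*Extension.* We have $Hv_2\ge Hg\ge g$. Also $T_1Hv_2=Hv_2$ on $D$, and $T_1Hv_2=T_2v_2\le v_2=Hv_2$ on $X_2$. So $Hv_2$ is an excessive majorant of $g$ in $M_1$, and $v_1\le Hv_2$.

Together these give $v_1\le Hv_2\le Hv_1\le v_1$.

(ii) On $D$ we have $v_1\ge T_1v_1\ge T_1g>g$. Hence $S_1\subseteq X_2$, and $S_1=S_2=:S$ by (i).

The indicator $1_S$ is bounded and satisfies $T_11_S\ge0=1_S$ on $D$, so (i) applies to it as a reward. Its value in model $i$ is the probability $a_i(x)$ of ever visiting $S$ from $x$: no rule earns more, and the rules $\tau_S\wedge n$ approach this amount. Thus $a_1=Ha_2$. Since $H1=1$ and $Ha_2=a_2$ on $X_2$, we have $a_1\equiv1$ if and only if $a_2\equiv1$. ∎

For unbounded rewards, Sonin's assumptions already imply regularity. His theorem is therefore obtained in full.

**Corollary 1.** *Let $g$ be any real reward with $T_1g>g$ on $D$, and let $P_x(\sigma<\infty)=1$ on $D$. If both problems satisfy* (A) *and $M_1$ satisfies* (B), *then conclusions (i) and (ii) hold.*

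*Proof:* As above, $v_1\ge T_1g>g$ on $D$, so $\sigma\le\tau_{S_1}$. For $\rho=n\wedge\sigma$ and for $\rho=\sigma$, property (B) and the strong Markov property give

$$E_xv_1(Z_\rho)=E_xg(Z_{\tau_{S_1}})=v_1(x).$$

Hence $v_1$ is regular, and Theorem 1 applies. ∎

*Remark 1:* The equality of hitting distributions, Lemma 1 of Sonin (1999a), is now a consequence rather than a tool. Given $y\in G\subseteq X_2$, make the states of $G$ absorbing in the first model. By (1), this makes them absorbing in the second model and changes nothing else. In either model the value of the reward $1_{\{y\}}$ is the probability of first entering $G$ at $y$. By (i), the two probabilities agree on $X_2$.

*Remark 2:* If $g$ is bounded below and $v_1$ is finite, the regularity assumption is also necessary for (i). Indeed, $v_1=Hv_2$ and (2) imply that $v_1=Hv_1$ and that $T_1v_1=v_1$ on $D$. Induction on $n$ then gives $E_xv_1(Z_{n\wedge\sigma})=v_1(x)=Hv_1(x)$.

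The following example shows that, for an unbounded reward, the existence of both optimal stopping sets is not enough.

*Example 1:* Let $X_1=\{b,0,1,2,\dots\}$ and $D=\{1,2,\dots\}$. The state $0$ is absorbing, $b$ leads to $1$, and each $k\ge1$ leads to $k+1$ or to $0$ with probability $1/2$ each. Put $g(b)=1$ and $g(k)=2^k-1$ for $k\ge0$. The chain leaves $D$ almost surely, and $T_1g(k)=2^k-\tfrac12>g(k)$ on $D$.

Stopping after $n$ steps from $k\ge1$ earns $2^k-2^{-n}$ on average. The function equal to $2^k$ at $k\ge1$, to $0$ at $0$ and to $2$ at $b$ is an excessive majorant of $g$, so it is $v_1$. Thus $S_1=\{0\}$.

In the reduced model $b$ leads to $0$, so $v_2(b)=1\ne v_1(b)$ and $S_2=\{b,0\}\neq S_1$. Both sets are reached almost surely. What fails is the equality in (B) for $M_1$.

## 5 The proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* All the expectations below are defined, because $f\ge h$. We show by induction that $E_xf(Z_{n\wedge\sigma})\le f(x)$. This is clear if $n=0$ or $x\in X_2$. For $x\in D$,

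$$E_xf(Z_{(n+1)\wedge\sigma})=\sum_yp_1(x,y)\,E_yf(Z_{n\wedge\sigma})\le T_1f(x)\le f(x).$$

Almost surely $Z_{n\wedge\sigma}=Z_\sigma$ for large $n$. Fatou's lemma for $f-h\ge0$ and the regularity of $h$ therefore give

$$H(f-h)(x)\le\liminf_nE_x(f-h)(Z_{n\wedge\sigma})\le f(x)-Hh(x).$$

Add $Hh(x)$ to both sides. ∎

*Proof of Proposition 1:* This is the textbook argument. After adding a constant we may assume $g\ge0$. Put $w_0=g$ and $w_{n+1}=\max(g,Tw_n)$. By induction, the $w_n$ increase and lie below every excessive majorant. By monotone convergence, their limit $w$ satisfies $w=\max(g,Tw)$. So $w$ is the least excessive majorant.

Each $w_n$ is the expected reward of a rule that stops by time $n$. For $n=0$, stop at once. For $n+1$, stop at once if $g\ge Tw_n$ at the initial state, and otherwise take one step and follow the rule for $w_n$. Hence $w\le v$.

Conversely, if $w(x)<\infty$, then $w(Z_n)$ is a nonnegative supermartingale under $P_x$. So $E_xg(Z_\tau)\le E_xw(Z_\tau)\le w(x)$ for every finite stopping time $\tau$. Hence $v\le w$. ∎

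## References

Christensen S, Irle A, Lemburg JP (2022) Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443

Dynkin EB (1963) The optimum choice of the instant for stopping a Markov process. Soviet Math. Dokl. 4:627–629

Irle A (2006) A forward algorithm for solving optimal stopping problems. J. Appl. Probab. 43:102–113

Kemeny JG, Snell JL, Knapp AW (1976) Denumerable Markov chains, 2nd ed. Springer-Verlag, NY

Miclo L, Villeneuve S (2021) On the forward algorithm for stopping problems on continuous-time Markov chains. J. Appl. Probab. 58:1043–1063 (numbering as in the preprint arXiv:1904.10685)

Presman EL (2011) A new approach to the solution of optimal stopping problem in a discrete time. Stochastics 83:467–475

Presman EL, Sonin IM (2010) On optimal stopping of random sequences modulated by Markov chain. Theory Probab. Appl. 54:534–542

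Shiryayev AN (1978) Optimal stopping rules. Springer-Verlag, NY

Snell JL (1952) Applications of martingale system theorems. Trans. Amer. Math. Soc. 73:293–312

Sonin IM (1999a) The Elimination algorithm for the problem of optimal stopping. Math. Meth. Oper. Res. 49:111–123

Sonin IM (1999b) The state reduction and related algorithms and their applications to the study of Markov chains, graph theory, and the optimal stopping problem. Adv. Math. 145:159–188
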